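# A Randomized Non-blocking Search Tree with O(log(n + c)) Expected Amortized Cost from CAS and Fetch-and-Add

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ko proved that a non-blocking chromatic tree has amortized cost $O(c+\log n)$, where $c$ bounds the number of simultaneously active operations in the execution and $n$ is the largest size of the set during the operation. We give a randomized, linearizable, comparison-based search tree with expected amortized cost $O(\log(n+c))$ against a strong adaptive adversary. Its queries are wait-free and meet the same bound in the worst case. When $c$ is at most polynomial in $n$, this matches the comparison lower bound for sequential dictionaries. The implementation does not know $c$. It uses single-word reads, writes, CAS and fetch-and-add, and zero-initialized memory that it does not reclaim.

## 1 Introduction

A shared data structure is *non-blocking* if operations keep completing as long as processes keep taking steps. An individual operation may be overtaken forever, so the natural measure of efficiency is *amortized step complexity*, which spreads the steps of an execution over its operations.

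For balanced search trees, the best published bound we know of is due to Ko [14]. He showed that a variant of the chromatic tree of Brown, Ellen, and Ruppert [6] has amortized cost $O(c+\log n)$ with $n$ keys and point contention $c$. The term $c$ has a simple source. Suppose $c$ processes insert different keys between the same two neighbours. One succeeds and the others retry. If the scheduler always lets the smallest key win, the insertions take $\Theta(c^2)$ steps. At $c$ steps per operation, using more than $\log n$ processes gains nothing.

In this paper, we show that a non-blocking search tree can be asymptotically as cheap as a sequential one. Using randomization and fetch-and-add in addition to CAS, we obtain expected amortized cost $O(\log(n+c))$ (Theorem 6.2). The scheduler may see every coin flip as soon as it is made. For $c\le n^{O(1)}$ the cost is $O(\log n)$, which is optimal when comparisons are counted. Membership, predecessor, successor, rank and select queries write nothing and take $O(\log(n+c))$ steps in the worst case.

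Concurrent updates are collected into batches. The processes cooperate to sort each batch and merge it into an immutable tree. Three difficulties arise in doing this within a logarithmic budget.

First, asynchronous processes cannot afford to finish a parallel round. Completing $c$ independent tasks with $c$ processes takes $\Omega(c\log c)$ steps in the worst case [8], so simulating a parallel sort round by round loses a logarithmic factor. Our rounds end while a small constant fraction of their tasks may still be unfinished. A key that falls behind later advances at double speed. We prove that half of the batch gets through, and the remaining updates retry.

Second, the usual random pivots are useless. If many processes propose a pivot, the adversary lets the worst proposal win. If few do, it delays them all. Our processes instead propose a short seed that describes a large sample. Typically *every* proposed seed is good, so it does not matter which one wins. A pivot is then elected from the sample in one round of voting.

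Third, a batch can put many keys into one gap of the tree. Rebalancing by ordinary joins may then cost $\Theta(\log^2c)$ steps along one path, and every process may repeat this work. We give a rebalancing rule that takes constant time per node, however many keys arrive below it, and keeps the height logarithmic.

The result concerns step complexity. The constants are large, updates are not wait-free, and, as in [14], simultaneous accesses to one word incur no extra charge.

Section 2 defines the model, Section 3 discusses earlier work, and Section 4 recalls two tools. Section 5 presents the implementation, proves it correct and bounds the height of the tree. Section 6 contains the amortized analysis.

## 2 Model

Asynchronous processes, which need no identifiers, communicate through shared words. A *step* is a read, a write, a CAS or a fetch-and-add. FAA$(X,d)$ adds $d$ to $X$ and returns the old value. A word holds a key, a pointer, or an integer with a number of bits logarithmic in the maximum length of the execution. Keys can only be copied and compared. Local computation is free, but our algorithm makes only $O(1)$ comparisons per step.

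Memory is unbounded and initially zero, which also represents Nil and False. A fresh block of any size can therefore be reserved with one FAA. Tuples are stored as pointers to immutable records. For a word that is set only once, Propose$(X,v)$ performs CAS$(X,\mathrm{Nil},v)$ and then returns the value of $X$.

We implement an initially empty set. The *updates* Insert$(k)$ and Delete$(k)$ return whether they changed the set. The *queries* are membership, predecessor, successor, rank and select. The implementation must be *linearizable*: each operation appears to take effect at one point between its first and last steps.

An operation is *active* from its first step to its last, or forever if its process crashes. A *strong adaptive adversary* chooses the operations and the process that takes each step, knowing the entire past, including all coin flips. It is *$c$-bounded* if at most $c$ operations are ever active at once. It is *finite* if it stops within some fixed number of steps.

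We write $n(op)$ for the largest size of the set while $op$ is active. Logarithms are to base 2, and $z^+=\max(z,0)$.

## 3 Related Work

Fomitchev and Ruppert [11] give a linked list with amortized cost $O(n+c)$. Ellen, Fatourou, Helga, and Ruppert [9] obtain $O(h+c)$ for an unbalanced search tree of height $h$, and Ko [14] extends their analysis to chromatic trees. These algorithms are deterministic and do not use FAA. Terms linear in the contention or in the number of processes also appear in the bounds for the SkipTrie [17] and for interpolation search trees [7]. The augmented trees of Wrench et al. [21] are built on the chromatic tree. Fatourou and Ruppert [10] give a wait-free trie with $O(\log u)$ steps per operation, but it requires keys from $\{1,\dots,u\}$.

Attiya, Fouren, and Ko [4] prove amortized lower bounds of $\Omega(\min\{c,\log\log p\})$ for $p$ processes. These concern reads, writes and conditional primitives, and do not cover FAA. Naderibeni and Ruppert [15] give a queue with polylogarithmic step complexity. We use their idea of representing a batch implicitly by counts in a tree. The underlying propagation technique is due to Afek, Dauber, and Touitou [1] and Jayanti [13], and we apply it to immutable records as in [10].

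Agrawal et al. [2] process concurrent operations in parallel batches with the help of the scheduler. Blelloch et al. [5] give optimal sorting and set algorithms in the binary-forking model. In both settings, a computation may wait for a delayed task. Shavit, Upfal, and Zemach [20] give a wait-free quicksort whose optimal time bound is for synchronous executions.

Several other ingredients are known. Partitioning with FAA appears in [12], comparing all pairs of a sample of square-root size in [18], and acquiring names by random probing in [3]. Our trees allow gaps between ranks, much like the overweight nodes of chromatic trees [16]. We follow Sen and Tarjan [19] in not rebalancing after deletions, bounding the height by an exponential potential, and rebuilding occasionally.

## 4 Background

### 4.1 Propagation

Consider a rooted tree of bounded degree. Each node $v$ has a word $val(v)$ pointing to an immutable record, where Nil stands for a default record. A node may also have an *input* word.

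Refresh$(v)$ reads $val(v)$, and then reads the input of $v$ and the records of its children. It computes a fresh record from them and tries to install it in $val(v)$ by CAS. Propagate$(v)$ performs Refresh twice at $v$, and then twice at each ancestor in turn.

A record is *based on* the input values from which it was computed, directly or through the records of descendants. Default records are based on initial values.

**Lemma 4.1** ([1, 13]). Successive records at a node are based on the same or later values of each input. After Propagate$(v)$ finishes, the record at the root is based on the value that the input of $v$ had when the call began, or on a later value.

*Proof.* Records are never reused, so a successful Refresh does all its reads after the preceding successful CAS at that node. The first claim follows by induction along the path up from the input.

If both Refreshes by a process at a node fail, a successful CAS occurs during each. The later of these belongs to a Refresh that did its reads after the earlier one. Thus, in every case, some successful Refresh lies within the interval of the two calls. The second claim follows by the same induction. ∎

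### 4.2 Ranked Trees

A *ranked tree* is an immutable search tree with its keys in the leaves. Each internal node has between 2 and 32 children. Leaves have rank 0, and every internal node has an integer rank greater than those of its children. The height is therefore at most the rank of the root.

Each node stores its smallest key and its number of leaves, so all our queries take time proportional to the height. A tree $T$ representing the set also has a sentinel leaf $-\infty$, and $|T|$ denotes its number of leaves. A search for $k$ ends at the leaf with the largest key that is at most $k$.

## 5 The Implementation

### 5.1 Requests and Batches

A *version* is a triple $(T,U,G)$. Here $T$ is a ranked tree, and the integers $U$ and $G$ determine when it is rebuilt.

Batch $j\ge1$ has counters $workers[j]$ and $clock[j]$, and three words that are set once: $snap[j]$, $base[j]$ and $out[j]$. They hold its membership, its initial version and its final version. The batch is *closed* once $snap[j]$ is set, and *decided* once $out[j]$ is set. The *current version* is $out[j]$ for the largest decided $j$.

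Initially, $out[0]$ consists of the sentinel alone with $U=G=1$, $snap[0]$ is an empty snapshot, and a shared index $cur$ equals 1. Figure 1 gives the update algorithm.

```
Update(type, k)
 1  g := the least power of two that is at least FAA(active, 1) + 1
 2  repeat choose a uniformly from [4g, 8g) until CAS(taken[a], False, True)
 3  repeat
 4     q := a new request for (type, k), with q.batch = Nil
 5     make q the input of leaf a of the announcement tree; Propagate(leaf a)
 6     j := cur;  Help(j);  Help(j+1)
 7     i := q.batch
 8     if i ≠ Nil then
 9        if q is not effective in batch i then answer := False
10        else if k is in exactly one of base[i] and out[i] then
11           answer := (q is the winner of k in batch i)
12  until answer has been assigned
13  taken[a] := False;  FAA(active, -1);  return answer

Help(j)
14  Propose(snap[j], the record at the root of the announcement tree)
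15  b := snap[j].count - snap[j-1].count
16  if base[j] = Nil then
17     (T, U, G) := out[j-1];  G := max(G, g)
18     if U > (|T| + G)^2 then { T := Rebuild(T);  U := |T| }
19     Propose(base[j], (T, U, G))
20  (T, U, G) := base[j]
21  if FAA(workers[j], 1) < 16b then
22     while (τ := FAA(clock[j], 1)) < (2R+2)M do
23        perform the task of round ⌊τ/M⌋ for token τ mod M
24     T := the row at the root of the skeleton, packed into a single tree
25  Propose(out[j], (T, U+b, G))
26  CAS(cur, j, j+1)
```
**Figure 1.** Updates. Tokens, tasks, winners and the skeleton are defined in Section 5.2, and rows in Section 5.3.

We call $g$ the *grade* of the update and $a$ its *name*. An iteration of lines 4–11 is an *attempt*. A request is *effective* in batch $i$ if it inserts a key absent from $base[i]$ or deletes a key present in $base[i]$.

The *announcement tree* is an infinite binary tree in which leaf $a$ has depth $2\lfloor\log a\rfloor+1$. The input of a leaf is the latest request made under that name. Requests under one name carry consecutive serial numbers starting from 1. The record of a leaf holds the request, and its *count* is the serial number. The record of an internal node points to records of its children and holds the sum of their counts. Default records have count 0.

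A root record is thus a snapshot containing a prefix of the requests made under each name. The *members* of batch $j$ are the requests contained in $snap[j]$ but not in $snap[j-1]$. Let $b_j$ be their number.

A query reads $j:=cur$ and then reads $out[j]$. If this is Nil, it uses $out[j-1]$ instead. It then runs the sequential algorithm on the tree obtained.

### 5.2 Sorting a Batch

Fix a batch $j$ with $b\ge1$ members, and let $T$ be the tree of $base[j]$. For an absolute constant $m_0\ge32$ chosen in Section 6.2, put
$$M=2^{16}b,\qquad R=16m_0\lceil\log M\rceil .$$
The batch has $M$ *tokens*, numbered from 0. Token $t$ represents member number $t\bmod b$, and has shared words $key[t]$, $pos[t]$ and $slot[\ell,t]$ for $0\le\ell<R$.

The *skeleton* of the batch is a copy of $T$ with a complete binary *routing tree* of depth $R$ below each leaf. The root of a routing tree has depth 0 and is regarded as the right child of its leaf.

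The *pivot* of a leaf is its key. Each routing node has a pivot that is set once. It also has a counter $size$, an array $pool$, a word $seed$ that is set once, and arrays of counters $below$ and $above$. Every leaf and routing node has a word $winner$ that is set once. The *winner of $k$* is the value of this word at the node with pivot $k$.

The token arrays and the nodes of the skeleton and announcement tree are created on first use, with Propose. This adds only a constant number of steps per access.

A process that passes the test on line 21 is a *worker*. The workers execute $2R+2$ *rounds*, each with one task per token:
$$\mathrm{Load},\ \mathrm{Move}_0,\ \mathrm{Vote}_0,\ \dots,\ \mathrm{Move}_{R-1},\ \mathrm{Vote}_{R-1},\ \mathrm{Finish}.$$
Each *ticket* $\tau$ on line 22 is drawn once, so no task is executed twice. Figure 2 gives the tasks.

```
Next(v, k)
   y := Propose(v.pivot, +∞)
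   return v if k = y, the left child of v if k < y, and its right child otherwise

Load(t)
   key[t] := the key of t's request;  search for it in the skeleton's copy of T
   if it is not in T then pos[t] := the routing root below the leaf reached

Move_ℓ(t)
   if pos[t] = Nil then return
   twice: v := pos[t];  if depth(v) < ℓ then CAS(pos[t], v, Next(v, key[t]))
   v := pos[t]
   if depth(v) = ℓ then
      σ := FAA(v.size, 1);  v.pool[σ] := key[t];  slot[ℓ,t] := (v, σ)

Vote_ℓ(t)
   if slot[ℓ,t] = Nil then return
   (v, σ) := slot[ℓ,t];  m := v.size
   draw a uniformly random polynomial f of degree at most 7 modulo π
   (m, f) := Propose(v.seed, (m, f))
   if m < m0 then { Propose(v.pivot, key[t]);  return }
   s := ⌊√m⌋;  if σ ≥ s^2 then return
   i := ⌊σ/s⌋;  i' := σ mod s
   y := v.pool[f(i) mod m];  y' := v.pool[f(i') mod m]
   if y = Nil or y' = Nil then return
   if y' ≤ y then FAA(v.below[i], 1)
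   if y' ≥ y then FAA(v.above[i], 1)
   if v.below[i] ≥ s/8 and v.above[i] ≥ s/8 then Propose(v.pivot, y)

Finish(t)
   q := t's request;  k := its key;  q.batch := j
   if q is effective then
      search the skeleton for k, using Next at routing nodes of depth < R
      if a node v with pivot k is found then { Propose(v.winner, q);  Propagate(v) }
```
**Figure 2.** The tasks of batch $j$. Here $\pi\ge M$ is a fixed prime that fits in a word.

The pivot $+\infty$ sends every key to the left. Any other pivot of a routing node is the key of a token that reached that node. Hence the skeleton is a search tree, and each key is the pivot of at most one node.

### 5.3 Building the New Tree

The inputs of the skeleton are its $winner$ words, and its records are rows. A *row* $F$ is a possibly empty list of ranked trees in key order, together with a *rank* $\rho$ that is at least the rank of each tree. Its length is $|F|$.

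To *pack* a row, divide it into $\lceil|F|/16\rceil$ consecutive groups of at most 16 trees. Give each group of two or more trees a new parent of rank $\rho+1$, and increase the rank of the row by one. Rebuild$(T)$ packs the list of leaves of $T$ until one tree remains. This takes $O(|T|)$ steps.

For at most 32 rows $F_i$ with ranks $\rho_i$ and lengths at most 512, define Combine$(r;F_1,\dots,F_d)$ as follows.

1. Let $\rho=\max(r-1,\rho_1,\dots,\rho_d)$. Pack each $F_i$ until its rank is $\rho$, and concatenate the results into a row $F$.
2. If $\rho=r-1$ and $|F|\le32$, return a row of rank $r$. If $|F|\ge2$, it consists of one new node of rank $r$ whose children are the trees of $F$. Otherwise it has the same list as $F$.
3. In all other cases, pack $F$ as long as its rank is less than $r$ or its length exceeds 512, and return it.

Three packings reduce an input row to length at most one, and further packings only change its rank. Step 3 packs at most twice. So Combine takes $O(1)$ steps.

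Routing nodes are considered to have rank 0, and their default row is empty, with rank 0. The default row at a node of $T$ consists of its subtree, with the rank of that node.

Refresh at an internal node of $T$ of rank $r$ applies Combine$(r;\cdot)$ to the rows of its children. Refresh at a leaf or routing node applies Combine$(0;\cdot)$ to the row of its left child, if any, a middle row, and the row of its right child. The middle row has rank 0. It consists of a leaf holding the pivot in two cases: at a leaf of $T$ with no winner, and at a routing node with a winner. Otherwise it is empty.

By induction, a row at the root holds the keys of $T$, except that membership is reversed for each key on whose winner the row is based.

### 5.4 Proof of Correctness

**Lemma 5.1.** Batch $j$ is closed only after batch $j-1$ is decided. When an attempt finishes line 6, its request is a member of a decided batch. The members of a batch have distinct names, and their attempts are in progress from its closing until its decision.

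*Proof.* Help$(j)$ is called only when $cur\ge j$, and $cur$ reaches $j$ only after batch $j-1$ is decided. This proves the first claim. By Lemma 4.1, each snapshot therefore contains the previous one.

Suppose an attempt reads $j$ on line 6. The record in $snap[j+1]$ is read after $cur$ exceeds $j$, and hence after the attempt's Propagate. It therefore contains the request. When Help$(j+1)$ returns, all batches up to $j+1$ are decided.

An attempt thus lasts until its batch is decided. The next request under the same name is made later still, so it belongs to a later batch. ∎

In particular, $b_j\le c$. Grades are less than $2c$, so names are less than $16c$. The member with a given number is found in $O(\log(c+1))$ steps by descending $snap[j]$ and $snap[j-1]$ together and subtracting counts.

**Theorem 5.2.** Every execution is linearizable.

*Proof.* The versions $base[j]$ and $out[j-1]$ hold the same keys. Call a key *changed* by batch $j$ if it is in exactly one of $base[j]$ and $out[j]$. At the step that decides batch $j$, linearize, in this order:

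1. the updates that return because of line 9 with $i=j$;
2. the winners of the changed keys;
3. the updates that return False because of line 11 with $i=j$.

By Lemma 5.1, all these updates are active at that step.

A changed key has exactly one winner $q$, which is effective. The field $q.batch$ was written before $q$ became the winner, and so before the decision. The owner of $q$ reads this field after the decision. It therefore makes no further attempt, and returns True if it continues. Thus no update is linearized twice, and the second group transforms the old set into the new one.

Updates in the first group correctly return False. An update in the third group has the same type and key as a winner, since both are effective, so it also correctly returns False.

When a query reads $cur=j$, batch $j-1$ is decided and batch $j+1$ is not. If it then finds $out[j]=\mathrm{Nil}$, the version $out[j-1]$ is current at that read. Otherwise $out[j]$ is current at some time between its two reads. Linearize the query at such a time. ∎

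### 5.5 Bounding the Height of the Tree

**Lemma 5.3.** A row at a skeleton node of rank $r$ has rank at least $r$ and length at most 512. If its rank exceeds $r$, then its length exceeds 32.

*Proof.* The first claim is immediate from Combine. For the second, use induction, and consider a row returned by step 3 with rank greater than $r$. If that step packed, its last packing was caused by a length above 512 and left more than 32 trees. Otherwise, some $F_i$ has rank $\rho>r$ and was included unchanged. It comes from a child of rank at most $r$, so its length exceeds 32. ∎

Give an internal node $v$ with rank $r$ and $d$ children the potential
$$\phi(v)=2^{r-1}(d-16)^+ .$$
Let $\Phi$ denote the total potential of a tree or row. Nodes made by packing have potential 0. For a row $F$ of rank $\rho$ at a skeleton node of rank $r$, define
$$x(F)=|F|\,16^{\rho-r},\qquad \Psi(F)=\Phi(F)+2^r(x(F)-1)^+ .$$
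Informally, $x(F)$ is the number of trees of rank $r$ that the row stands for.

**Lemma 5.4.** If Refresh at an internal node $v$ of $T$ computes $F$ from $F_1,\dots,F_d$, then $\Psi(F)\le\phi(v)+\sum_i\Psi(F_i)$.

*Proof.* Let $v$ have rank $r$, and let its children have ranks $r_i$. Put
$$y_i=\left\lceil x(F_i)/16^{\,r-1-r_i}\right\rceil,\qquad Y=\sum_i y_i .$$
Since $x(F_i)$ is an integer, $2^{r-1}(y_i-1)^+\le2^{r_i}(x(F_i)-1)^+$. Also,
$$(Y-16)^+\le(d-16)^++\sum_i(y_i-1)^+ .$$
It therefore suffices to show that the potential of the new nodes, plus $2^r(x(F)-1)^+$, is at most $2^{r-1}(Y-16)^+$.

Let $\rho$ be the rank chosen in step 1, and let $e=\rho-r+1$. The concatenated row has length $L=\sum_i\lceil y_i/16^e\rceil$.

If step 2 applies, then $L=Y$, the new nodes have total potential $2^{r-1}(Y-16)^+$, and $x(F)\le1$. The required inequality holds.

Otherwise, all new nodes have potential 0, and we claim that $Y/16^e>32$. For $e=0$, this holds because step 2 did not apply. For $e\ge1$, some $F_i$ has rank $\rho>r_i$, and then $y_i/16^e=|F_i|>32$ by Lemma 5.3. Consequently
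$$L\le Y/16^e+32\le2Y/16^e,\qquad\text{so}\qquad L\cdot16^{\rho-r}\le Y/8 .$$
Packing a row of length $L'$ multiplies its length times $16^{\text{rank}}$ by at most $(L'+15)/L'$. In step 3, a first packing has $L'>32$ and a second has $L'>512$. Together they multiply this quantity by at most 2. Hence $x(F)\le Y/4$. Since $Y>32$, we get $2^rx(F)\le2^{r-1}(Y-16)$. ∎

**Lemma 5.5.** Under a $c$-bounded adversary, the tree $T$ of every version stored in $base$ or $out$ has height $O(\log(|T|+c))$.

*Proof.* Since $R=O(\log 2b)$, there is a constant $\kappa\ge1$ with $512\cdot16^{R+1}b\le(2b)^\kappa$ for all $b\ge1$. We show by induction that every version satisfies
$$\Phi(T)\le(2U)^\kappa,\qquad \operatorname{rank}(T)\le\kappa\log(2U)+4 .$$
This holds initially and after a rebuild. It is preserved when $U$ grows and $T$ is unchanged. It remains to consider a tree $T'$ made on line 24 from a root row $F$.

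At a leaf or routing node, Combine creates nodes only by packing. It concatenates at most 1025 trees, so step 3 packs at most once. A row at a leaf of $T$ therefore has potential 0 and rank at most $R+1$, and its value of $\Psi$ is at most $512\cdot16^{R+1}$. This value is 0 unless there is a winner at or below the leaf, which happens for at most $b$ leaves.

A default row at a node of $T$ has $\Psi$ equal to the potential of its subtree. Applying Lemma 5.4 from the leaves up gives
$$\Phi(T')\le\Psi(F)\le\Phi(T)+(2b)^\kappa\le(2(U+b))^\kappa .$$

The row $F$ contains the sentinel, so $x(F)\ge1$. If $x(F)=1$, then $\operatorname{rank}(T')\le\operatorname{rank}(T)$. If $x(F)\ge2$ and $F$ has rank $\rho$, then $\Psi(F)\ge2^{\rho-1}$, and so
$$\operatorname{rank}(T')\le\rho+3\le\log\Psi(F)+4 .$$
This completes the induction.

By line 18, every base version has $U\le(|T|+G)^2\le(|T|+2c)^2$. A batch changes each of $U$ and $|T|$ by at most $c$. The lemma follows. ∎

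## 6 Amortized Analysis

Fix a finite $c$-bounded adversary, and let $\alpha$ be the resulting random execution. The *weight* of a configuration is $w=\log(n+c+1)$, where $n$ is the size of the set in the current version. Let $w_j$ be the weight between the decisions of batches $j-1$ and $j$. Define
$$\Lambda=\sum_{op\in\alpha}\log(n(op)+c+1),\qquad W=\sum_{j\text{ closed}}b_jw_j .$$
Note that $\Lambda$ is at least the number of operations. Let $trials(\alpha)$ count the random choices on line 2, and let $rebuild(\alpha)$ count the steps taken in Rebuild.

**Lemma 6.1.** The number of steps in $\alpha$ is $O(W+\Lambda+trials(\alpha)+rebuild(\alpha))$.

*Proof.* By Lemma 5.5, queries take $O(\Lambda)$ steps in total.

In batch $j$, each Move or Vote task takes $O(1)$ steps, and each Load or Finish task takes $O(w_j)$ steps. All its tasks together take $O(MR+Mw_j)=O(b_jw_j)$ steps.

Apart from tasks and rebuilding, an attempt whose request is in batch $j$ takes $O(w_j)$ steps. An attempt whose request is in no closed batch takes $O(\log(c+1))$ such steps, and each update has at most one of these attempts. The remaining steps are on lines 1, 2 and 13. ∎

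Section 6.1 proves that $\mathbf E[trials(\alpha)]\le3\,\mathbf E[\Lambda]$ and $rebuild(\alpha)=O(W)$. Sections 6.2 and 6.3 prove that $\mathbf E[W]\le5\,\mathbf E[\Lambda]$. These bounds give our main theorem.

**Theorem 6.2.** In the model of Section 2, the implementation is linearizable and has the following properties against every $c$-bounded strong adaptive adversary. The constants are absolute.

1. If the adversary is finite, the expected number of steps is
$$O\Big(\mathbf E\Big[\sum_{op\in\alpha}\log(n(op)+c+1)\Big]\Big).$$
2. Each query $op$ only reads, and takes $O(\log(n(op)+c+1))$ steps in the worst case.
3. The implementation is non-blocking with probability 1.

*Proof.* Linearizability is Theorem 5.2. Part 1 follows from Lemma 6.1 and the three bounds above. Part 2 follows from Lemma 5.5.

For part 3, fix $N$ and $L$. Stop the adversary after $L$ steps or just before it invokes operation $N+1$. By part 1, the expected number of steps is $O(N\log(N+c+1))$, whatever $L$ is. So an infinite execution with at most $N$ invocations has probability 0. With probability 1, an infinite execution therefore has infinitely many invocations. At most $c$ of these operations fail to complete. ∎

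The standard decision-tree argument shows that finding a uniformly random one of $n$ stored keys takes $\Omega(\log n)$ expected comparisons, even sequentially. Our bounds also hold when comparisons are counted as steps. In that measure, they are optimal for $c\le n^{O(1)}$.

### 6.1 Bounding the Cost of Naming and Rebuilding

At any time, at most $g$ updates of grade at most $g$ are between their two FAAs on $active$. This is because the last of them to increment $active$ counted all the others.

**Lemma 6.3.** $\mathbf E[trials(\alpha)]\le3\,\mathbf E[\Lambda]$.

*Proof.* Call a trial *crowded* if, when its name is chosen, another update holds that name or has chosen it and not yet performed its CAS. Fewer than $g$ of the $4g$ names are of this kind. So each trial is crowded with conditional probability at most $1/4$.

An uncrowded trial fails only if another update acquires its name while the trial is pending. Two uncrowded trials for one name are never pending together, so each acquisition defeats at most one of them. Each update also has at most one trial that is successful or unfinished. Hence there are at most two uncrowded trials per update, and $\frac34\mathbf E[trials(\alpha)]\le2\,\mathbf E[\Lambda]$. ∎

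**Lemma 6.4.** $rebuild(\alpha)=O(W)$.

*Proof.* Let $B=\sum_jb_j\le W$. Along the sequence of versions, $U$ starts at 1, stays positive, and increases by at most $B$ in total. If $B=0$, nobody rebuilds, so assume $B\ge1$.

Consider a batch $j$ in which some process rebuilds, and let $out[j-1]=(T,U,G)$. Let $\Gamma$ be the largest value of $\max(G,g)$ among the rebuilding processes. They all read $base[j]=\mathrm{Nil}$. So they are all inside Help just before $base[j]$ is set, or at the end of $\alpha$ if it is never set. There are therefore at most $\Gamma$ of them, and they take $O(\Gamma|T|)$ steps. Since $(|T|+\Gamma)^2<U\le B+1$, we have
$$\Gamma|T|\le U-|T|\qquad\text{and}\qquad \Gamma,|T|\le\sqrt{B+1}.$$

If a rebuilt version becomes $base[j]$, then $U$ drops by $U-|T|$. The total of these drops is at most $B$, so these batches cost $O(B)$.

If a version that was not rebuilt becomes $base[j]$, then its value of $G$ exceeds $\Gamma$. Since $G$ never decreases, the values of $\Gamma$ in such batches are increasing powers of two. They sum to at most $2\sqrt{B+1}$, so these batches also cost $O(B)$.

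Finally, at most one closed batch has no base, and it costs $O(B)$. ∎

### 6.2 Bounding the Number of Unsuccessful Requests in a Batch

Fix a batch with $b\ge1$ members. We first isolate the only probabilistic event needed in its analysis.

Consider a Vote task that has read $m\ge m_0$ from $v.size$ and is about to draw $f$. The slots $0,\dots,m-1$ have been assigned to tokens, so each has a definite key, even if that key is not yet written.

Call one of these slots *low* if fewer than $m/32$ of them have a key less than or equal to its key. Define *high* symmetrically. Fewer than $m/32$ slots are low, and fewer than $m/32$ are high. Call a slot *empty* if it is unwritten at this moment.

Let $s=\lfloor\sqrt m\rfloor$. The draw is *misleading* if one of these three sets has size at most $m/32$ and contains $f(i)\bmod m$ for at least $s/8$ indices $0\le i<s$. Draws with $m<m_0$ are never misleading.

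**Lemma 6.5.** There is an absolute constant $\gamma$, independent of $m_0$, such that each draw is misleading with conditional probability at most $\gamma/m^2$.

*Proof.* The three sets are determined before the draw. Fix one of size at most $m/32$. The values $f(i)\bmod m$ are 8-wise independent. Each equals a given slot with probability at most $\lceil\pi/m\rceil/\pi\le2/m$. The number $X$ of indices that hit the set therefore has mean at most $s/16$.

Expand $\mathbf E[(X-\mathbf EX)^8]$ in centred indicators. A term vanishes unless each of its indices occurs at least twice. There are $O(s^4)$ such terms, each at most 1. Markov's inequality gives
$$\Pr[X\ge s/8]=O\big(s^4/(s/16)^8\big)=O(m^{-2}).$$
Take a union bound over the three sets. ∎

Fix an integer $m_0\ge\max(32,128\gamma)$. Let $Z$ be the sum of $m$ over all misleading draws in the batch, whether or not they are installed as seeds. The batch is *unlucky* if $Z>MR/16$, and *lucky* otherwise.

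**Lemma 6.6.** Conditioned on the execution up to its closing, a batch is unlucky with probability at most $1/8$.

*Proof.* There are at most $MR$ draws, all made after the closing. Each contributes at most $\gamma/m_0\le1/128$ to $Z$ in conditional expectation. Apply Markov's inequality. ∎

The rest of this subsection is deterministic. Round $i$, counting from 0, *ends* when ticket $(i+1)M$ is drawn. Tasks of later rounds start only after that. A task is *late* if it is unfinished when its round ends, and *on time* otherwise. Each worker runs one task at a time, so each round has at most $16b=M/4096$ late tasks.

Suppose the last round has ended. Consider the pivots at that moment, reading an unset pivot as $+\infty$. The *route* of a token is the sequence of routing nodes of depth less than $R$ visited by a search for its key. The search stops when it finds the key. A token is *placed* if its key is in $T$ or is the pivot of a routing node. The route of an unplaced token has exactly $R$ nodes.

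Let $N(v)$ be the number of tokens whose routes contain $v$. A token is *punctual* at a node of depth $\ell$ on its route if its $\mathrm{Move}_\ell$ and $\mathrm{Vote}_\ell$ tasks are on time and the former obtains a slot. A node $v$ with $N(v)\ge1$ is *healthy* if at least $0.99N(v)$ tokens are punctual at it.

**Lemma 6.7.** There are at most $MR/1024$ pairs $(t,v)$ such that $v$ is on the route of $t$ and $t$ is not punctual at $v$.

*Proof.* Tokens with a late Load account for at most $MR/4096$ pairs. So do late Move tasks, and so do late Vote tasks. It remains to count the pairs in which Load and Move are on time but Move obtains no slot.

Fix a token $t$ whose Load is on time, and consider the depths $\ell$ that occur on its route. Let $\lambda_\ell$ be $\ell$ minus the depth of $pos[t]$ when round $\mathrm{Move}_\ell$ ends. Then $\lambda_0=0$. Also $\lambda_\ell\ge0$, since no task started by then moves a token beyond depth $\ell$. As $pos[t]$ only descends, $\lambda_\ell\le\lambda_{\ell-1}+1$.

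An on-time $\mathrm{Move}_0$ task obtains a slot. Suppose $\mathrm{Move}_\ell(t)$ is on time and $\ell\ge1$. Each of its two iterations that reads a node of depth less than $\ell$ leaves $pos[t]$ deeper, whether its own CAS succeeds or another task's does. At its final read, the token therefore lags by at most $\max(0,\lambda_{\ell-1}-1)$.

So an on-time Move never increases $\lambda$, and it decreases $\lambda$ if it obtains no slot. The number of such failures is at most the number of late Move tasks of $t$. Summing over the tokens gives at most $MR/4096$ further pairs. ∎

**Lemma 6.8.** If $v$ is healthy and its seed came from a draw that was not misleading, then at most $\big(1-\frac1{2m_0}\big)N(v)$ tokens have keys that lead to any one child of $v$.

*Proof.* Let $v$ have depth $\ell$ and seed $(m,f)$, and let $N=N(v)$. The value $m$ was read after round $\mathrm{Move}_\ell$ ended. By then, every punctual token had taken and written its slot. Each token takes at most one slot at $v$. Hence $0.99N\le m\le N$, and at most $N/100\le m/99$ of the first $m$ slots belong to tokens that are not punctual.

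Nobody proposes $+\infty$ at $v$ until round $\mathrm{Vote}_\ell$ ends. It therefore suffices to show that every pivot proposed by a Vote task gives the stated bound, and that some punctual token proposes one.

If $m<m_0$, every punctual token proposes a pivot. Any proposed pivot is the key of one of the $N$ tokens, and that token goes to neither child. Since $N<2m_0$, the bound holds.

Now let $m\ge m_0$, and let $y_i$ be the key of slot $f(i)\bmod m$. The counter $below[i]$ is incremented at most once for each $i'$ with $y_{i'}\le y_i$. If the slot of $y_i$ is low, then the slots of all these $y_{i'}$ are low, and the counter stays below $s/8$. So a proposed pivot does not come from a low slot, nor, by symmetry, from a high slot. Each child is then avoided by at least $m/32\ge N/64\ge N/(2m_0)$ tokens.

It remains to find a punctual proposer. At most $m/99$ slots were empty when $f$ was drawn. So more than $7s/8$ indices refer to slots that were already written. Sort these indices by key. More than $3s/8$ of them are *central*, in the sense that at least $s/4$ written indices $i'$ have $y_{i'}\le y_i$ and at least $s/4$ have $y_{i'}\ge y_i$.

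The voters for index $i$ are the owners of slots $is,\dots,is+s-1$. Suppose every central index had more than $s/8$ voters that are not punctual. Since $s^2\ge m/2$, the number of such voters would exceed
$$\frac{3s^2}{64}\ge\frac{3m}{128}>\frac m{99},$$
a contradiction. So, for some central index, the punctual voters alone raise both counters to at least $s/8$. The voter that makes the last of these increments then reads both counters and proposes the pivot. ∎

A decided batch is *completed* if its $out$ word was set by one of its workers, and *aborted* otherwise.

**Lemma 6.9.** If a batch is completed and lucky, then at least half of its members belong to updates that make no further attempt.

*Proof.* The worker that decided the batch drew a ticket of at least $(2R+2)M$ before line 24, so the last round had ended. Let $u$ be the number of unplaced tokens. We divide the $uR$ pairs consisting of an unplaced token and a node on its route into three categories.

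- *The node is not healthy.* At such a node $v$, more than $N(v)/100$ tokens are not punctual. By Lemma 6.7, there are at most $100MR/1024<MR/8$ of these pairs.
- *The node is healthy and its seed came from a misleading draw.* Such a node has $N(v)\le2m$, so there are at most $2Z\le MR/8$ of these pairs.
- *Lemma 6.8 applies to the node.* The number of tokens sharing a route starts at no more than $M$, never increases, and stays positive. So an unplaced token passes at most $2m_0\ln M\le R/8$ such nodes. There are at most $MR/8$ of these pairs.

Thus $u\le3M/8$. Fewer than $M/8$ Finish tasks are late, so at least $M/2$ tokens are placed and finish on time. They represent at least $b/2$ members.

For each such member $q$, the field $q.batch$ is set before the decision. If $q$ is not effective, its update obtains an answer on line 9. If $q$ is effective, the Finish task finds the node whose pivot is its key, ensures that this node has a winner, and completes Propagate before the last round ends. By Lemma 4.1, the batch changes the key. The update then obtains an answer on line 11. ∎

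### 6.3 Bounding the Total Weight of the Batches

**Lemma 6.10.** The aborted batches contribute at most $(W+3\Lambda)/8$ to $W$.

*Proof.* For an attempt $A$, let $w^-(A)$ and $w^+(A)$ be the smallest and largest weights while it is in progress. If its request is in batch $j$, then $w^-(A)\le w_j$ by Lemma 5.1. Each update has at most one attempt whose request is in no closed batch. Hence $\sum_Aw^-(A)\le W+\Lambda$.

A decision that changes $\delta$ keys changes the weight by at most $2\delta/c$, and it occurs during at most $c$ attempts. Each update changes at most one key. Therefore
$$\sum_A\big(w^+(A)-w^-(A)\big)\le2\Lambda .$$

If batch $j$ is aborted, then more than $16b_j$ attempts incremented $workers[j]$ before its decision. The weight was $w_j$ at each of these steps. Each attempt calls Help at most twice, so
$$16\sum_{j\text{ aborted}}b_jw_j\le2\sum_Aw^+(A)\le2(W+3\Lambda).\qquad∎$$

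**Lemma 6.11.** $\mathbf E[W]\le5\,\mathbf E[\Lambda]$.

*Proof.* If $op$ has a request in batch $j$, then $w_j\le\log(n(op)+c+1)$. Each update has only one last attempt, so by Lemma 6.9 the completed lucky batches contribute at most $2\Lambda$ to $W$. At most one closed batch is undecided, and it contributes at most $\Lambda$.

Both $b_j$ and $w_j$ are determined when batch $j$ closes. By Lemma 6.6, the unlucky batches contribute at most $\mathbf E[W]/8$ in expectation. Together with Lemma 6.10, this gives
$$\mathbf E[W]\le3\,\mathbf E[\Lambda]+\frac{\mathbf E[W]}8+\frac{\mathbf E[W]+3\,\mathbf E[\Lambda]}8 .$$
The adversary is finite, so $\mathbf E[W]$ is finite. Rearranging proves the lemma. ∎

## 7 Conclusion

With randomization and fetch-and-add, a non-blocking comparison-based search tree can have expected amortized cost $O(\log(n+c))$ against a strong adaptive adversary. Contention up to any polynomial in the size of the set then costs only a constant factor in steps.

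Randomness is used only to choose names and samples. We do not know whether a deterministic algorithm for $p$ processes can achieve $O(\log(n+p))$, or whether a randomized one can do so without fetch-and-add. We also leave open whether the same bound can be obtained with wait-free updates, with linear space, or with $c$ replaced by the contention of the individual operation.
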